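# SHARP SIMULATION BUDGETS FOR M-SPACING DIVERGENCE ESTIMATION UNDER ARBITRARY COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $m$-spacing estimator of He and Song (2021) measures the Kullback-Leibler (KL) divergence between $n$ real-world outputs and $s$ simulation outputs. Its guarantees hold however the two i.i.d. samples depend on each other. We find how small $s$ can be for such guarantees, assuming the densities are bounded away from zero and infinity. For $\log n\ll m\ll n$, strong consistency has a sharp threshold at $s\sim (R/2)(n/m)\log(n/m)$, where $R$ is the essential supremum of the likelihood ratio. For Lipschitz densities on an interval and the published ranges of $m$, the two central limit theorems (CLTs) hold under every coupling if and only if $s\gg n^2/m^2$ and $s\gg n^2/m$, respectively. Both budgets are $n$ times smaller than the published ones. Finally, we consider all tests of equality of two $\beta$-Hölder densities on $[0,1]$, $0<\beta\le1$. To attain, under every coupling, the detection rate available when the simulator's distribution is known, the necessary and sufficient budget has order $n^{(4\beta+3)/(4\beta+1)}$ if $\beta>1/4$, $n^2(\log\log n)^2/\log n$ if $\beta=1/4$, and $n^2\log n$ if $\beta<1/4$.

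## 1 INTRODUCTION

We ask how many simulation runs can stand in for knowledge of a simulator's output distribution when that distribution is compared with real data. He and Song (2021) address this question for an estimator of the KL divergence $D(f\|g)$, where $f$ and $g$ are the densities of the real and simulated outputs. Building on Vasicek (1976), Cressie (1976), van Es (1992), and Ekström (1999), they give simulation sample sizes that suffice for consistency and for two CLTs.

Their proofs never use independence between the two samples. This generality is useful, since two simulators may share random numbers and a simulator may be driven by recorded real inputs. Hence, to see how far their theorems can be improved, we allow an arbitrary *coupling*: each sample is i.i.d., but their joint law is unrestricted.

Most related work assumes independent samples. This includes the nearest-neighbor estimators of Wang et al. (2009), the efficient estimators of Berrett and Samworth (2023), and the density ratio method of Holzmann and Meister (2026). For testing, Ingster (1987) finds the detection rate when one density is known, and Arias-Castro et al. (2018) show that an independent second sample of size $n$ attains the same rate. The closest work on dependence that we know of is the preprint *Two-Sample Testing with Hidden Pairing* (2026), which finds a root-$n$ separation rate in a kernel mean distance. It concerns a different discrepancy and a more restricted form of dependence.

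Table 1 summarizes our results for the spacing estimator under the assumptions of He and Song, which are restated in Section 2. We also compute the exact worst-case effect of the coupling on the estimator.

Table 1: Simulation budgets valid under every coupling. In all rows, $m/\log n\to\infty$.

| Guarantee | Range of $m$ | He and Song (sufficient) | This paper |
|---|---|---|---|
| Strong consistency | $m\ll n$ | $s/\log\log s\gg (n/m)^2$ | threshold $\frac R2\frac nm\log\frac nm$ |
| CLT, $f\ne g$ | $m\ll n^{1/2}$ | $s\gg n^3/m^2$ | iff $s\gg n^2/m^2$ |
| CLT, $f=g$ | $m\ll n^{1/3}$ | $s\gg n^3/m$ | iff $s\gg n^2/m$ |

The last budget reflects an obstruction shared by all methods. We couple two samples from the *same* density so that they look like independent samples from two *different* densities. Together with a matching test, this determines the budget for validating a simulator with a bounded, positive Hölder density.

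Section 2 collects definitions and known results. Sections 3 and 4 treat consistency and the CLTs, and Section 5 treats arbitrary tests.

## 2 BACKGROUND

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and cdf $F$, and let $Y_1,\dots,Y_s$ be i.i.d. with density $g$ and cdf $G$. A cdf and its measure share a symbol, and $F_n,G_s$ are the empirical measures. In almost sure statements, a coupling is a joint law of two infinite sequences. Elsewhere it may change with $n$. The letters $c,C$ denote positive constants that may change between occurrences.

Set $h=2m/n$ and define the *windows* $I_i=(X_{(i-m)},X_{(i+m)}]$, with indices clipped to $[1,n]$. The estimators of He and Song for known and unknown $G$ are
$$D_{mn}=c_{mn}-\frac1n\sum_{i=1}^n\log\frac{G(I_i)}{h},\qquad D^s_{mn}=c_{mn}-\frac1n\sum_{i=1}^n\log\frac{G_s(I_i)}{h},$$
where $c_{mn}$ is a deterministic bias correction. Thus
$$D^s_{mn}-D_{mn}=-\frac1n\sum_{i=1}^n\log(1+\delta_i),\qquad \delta_i=\frac{G_s(I_i)}{G(I_i)}-1. \tag{1}$$
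If some window contains no $Y$, then $D^s_{mn}=\infty$.

**Assumption 1** Both $f$ and $g$ are bounded away from zero and infinity on $S=\{f>0\}$.

**Assumption 2** The set $S$ is an interval, on which $f$ and $g$ are Lipschitz.

**Lemma 3** (Theorems 5 and 8 in He and Song (2021)) Let Assumption 1 hold and $m/\log n\to\infty$.

(a) If $m=o(n)$, then $D_{mn}\to D(f\|g)$ almost surely.

(b) Under Assumption 2, if $f\neq g$ and $m=o(n^{1/2})$, then $\sqrt n\,(D_{mn}-D(f\|g))\Rightarrow\mathcal N(0,\mathrm{Var}[\log (f(X)/g(X))])$.

(c) Under Assumption 2, if $f=g$ and $m=o(n^{1/3})$, then $\sqrt{mn}\,D_{mn}\Rightarrow\mathcal N(0,1/6)$.

**Lemma 4** The following hold almost surely.

(a) (Lemma 4 in Ekström (1999)) If $m'\le n$ and $m'/\log n\to\infty$, all $m'$-spacings of $0,F(X_{(1)}),\dots,F(X_{(n)}),1$ equal $(1+o(1))m'/n$, uniformly.

(b) (Devroye (1981)) The largest spacing of $0,G(Y_{(1)}),\dots,G(Y_{(s)}),1$ is $(1+o(1))(\log s)/s$.

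## 3 THE BUDGET FOR CONSISTENCY

Let $R=\operatorname{ess\,sup}_S f/g$, so that $G(B)\ge F(B)/R$ for every Borel set $B$. Define
$$s_0=\frac R2\,\frac nm\log\frac nm=\frac Rh\log\frac2h .$$

**Theorem 5** Let Assumption 1 hold, $m/\log n\to\infty$, and $m=o(n)$. Under every coupling:

(a) If $\liminf s/s_0>1$, then $D^s_{mn}\to D(f\|g)$ almost surely.

(b) If $\limsup s/s_0<1$, then $\mathbb P(D^s_{mn}=\infty)\to1$.

*Proof.* (a) All claims in this part hold almost surely for large $n$. Each probabilistic input concerns one sample only, so the coupling plays no role.

We first show that every window contains a $Y$. For some $\varepsilon>0$ we have $sh\ge(1+2\varepsilon)R\log s$. By Lemma 4(a), $G(I_i)\ge(1+\varepsilon)(\log s)/s$ for $m<i\le n-m$. These windows are occupied by Lemma 4(b).

For $i\le m$, Lemma 4(a) shows that $I_i$ contains $B_l=\{x:2^{-l-1}<F(x)\le2^{-l}\}$, where $h/8<2^{-l}\le h/4$. Since $G(B_l)\ge2^{-l-1}/R$, the first $\lceil4R2^l\log l\rceil$ runs miss $B_l$ with probability at most $l^{-2}$. As $s\ge c\,l2^l$, the Borel-Cantelli lemma shows that these windows are occupied too. The case $i>n-m$ is symmetric.

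An interval containing $N\ge1$ of the $Y$'s is covered by $N+1\le2N$ spacings. Hence $1+\delta_i\ge1/(3\log s)$, and so
$$|\log(1+\delta_i)|\le C|\delta_i|\log\log s. \tag{2}$$

Split the line into $J=\lceil s/\sqrt{\log s}\rceil$ intervals $C_j$ of equal $G$-measure, and let $\Sigma_s=\sum_j|G_s(C_j)-G(C_j)|$. Its mean is at most $\sqrt{J/s}$, and the bounded differences inequality gives $\mathbb P(\Sigma_s>\mathbb E\Sigma_s+z)\le e^{-sz^2/2}$. Therefore $\Sigma_s\le3(\log s)^{-1/4}$ eventually. Moreover,
$$|G_s(I_i)-G(I_i)|\le\frac2J+\sum_{j:\,C_j\cap I_i\ne\emptyset}|G_s(C_j)-G(C_j)|.$$
Since $F(C_j)\le R/J=o(h)$, each $C_j$ contains at most $m$ of the $X$'s and meets at most $3m$ windows. Using $G(I_i)\ge h/(3R)$, we get
$$\frac1n\sum_i|\delta_i|\le C\Big(\Sigma_s+\frac1{hJ}\Big)=O\big((\log s)^{-1/4}\big).$$
Now (1), (2), and Lemma 3(a) give the claim.

(b) Suppose $s\le(1-4\varepsilon)s_0$. Put $h'=(1+\varepsilon)h$ and $B_j=\{x:(j-1)h'<F(x)\le jh'\}$ for $j\le1/h'$. The absolutely continuous part of the law of $F(Y)$ has density $(g/f)\circ F^{-1}$, whose essential infimum is $1/R$. By Lebesgue's differentiation theorem and Fatou's lemma, at least $c/h$ of the $B_j$ satisfy $G(B_j)\le(1+\varepsilon)h'/R$.

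For large $n$, each of these sets contains no $Y$ with probability at least $(1-(1+\varepsilon)^2h/R)^s\ge h^{1-\varepsilon}$. These events are pairwise negatively correlated, and their expected number diverges. By Chebyshev's inequality, one of them occurs with probability tending to one. By Lemma 4(a), with probability tending to one every $B_j$ contains a window. $\square$

## 4 THE BUDGET FOR THE CENTRAL LIMIT THEOREMS

The worst-case effect of a coupling is described by
$$\tau=\frac1{2m}\sqrt{\frac ns}=\frac1{h\sqrt{ns}},\qquad A=\int_S f^{3/2}g^{-1/2}.$$

**Theorem 6** Let Assumptions 1 and 2 hold, $m/\log n\to\infty$, and $m=o(n^{1/2})$.

(a) If $s/n\to\infty$, then $|D^s_{mn}-D_{mn}|\le(A+o_p(1))\tau$ under every sequence of couplings. For either sign, some sequence of couplings gives $(D^s_{mn}-D_{mn})/\tau\to\pm A$ in probability.

(b) If only $ms/n\to\infty$, some sequence of couplings gives $D^s_{mn}-D_{mn}\ge(A-o_p(1))\tau$.

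*Proof.* Transform $S$ by $F$ and move the remaining mass of $G$ outside $[0,1]$. This leaves (1) and $A$ unchanged. We may thus assume that $f=1$ on $[0,1]$, where $g$ is Lipschitz and bounded away from zero and infinity. Write $\mathbb F=\sqrt n(F_n-F)$ and $\mathbb G=\sqrt s(G_s-G)$. By the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality, $\sup_I|\mathbb G(I)|=O_p(1)$ over intervals $I$. Steps 1–4 assume only $sh\to\infty$.

*Step 1: the linear term.* Call $i$ *interior* if $m<i\le n-3m$. With probability tending to one, all windows have length between $h/3$ and $2h$. The $4m$ other indices therefore contribute $O_p(m/\sqrt n)=o_p(1)$ to $(n\tau)^{-1}\sum|\delta_i|$.

For interior $i$ we have $h=F_n(I_i)=F(I_i)+\mathbb F(I_i)/\sqrt n$, so
$$\frac{\delta_i}\tau=\sqrt n\,c_i\,\mathbb G(I_i)+\frac{\mathbb F(I_i)\mathbb G(I_i)}{G(I_i)},\qquad c_i=\frac{F(I_i)}{G(I_i)}=\frac1{g(X_{(i)})}+O(h).$$
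Set $c_i=0$ for all other integers $i$. Summation by parts gives
$$\sum_ic_i\,\mathbb G(I_i)=\sum_j(c_{j-m}-c_{j+m})\,\mathbb G\big((0,X_{(j)}]\big).$$
The coefficients are $O(h)$, except for $O(m)$ of them that are $O(1)$. This sum is thus $O_p(m)$, and
$$\frac1{n\tau}\sum_{i=1}^n\delta_i=\frac1n\sum_{\text{interior}}\frac{\mathbb F(I_i)\mathbb G(I_i)}{G(I_i)}+o_p(1). \tag{3}$$

*Step 2: deterministic windows.* Choose integers $\ell\to\infty$ so slowly that $m/(\ell^3\log n)\to\infty$ and $sh/\ell\to\infty$. Define the cells $C_j=((j-1)h/\ell,jh/\ell]$ for $j\le J=\lfloor\ell/h\rfloor$, and let $B_j=C_{j+1}\cup\dots\cup C_{j+\ell}$ for $j\le J-\ell$.

By Bernstein's inequality, with probability tending to one, each cell's $X$-count is within a factor $1\pm1/(4\ell)$ of $2m/\ell$. The upper bound also holds for the leftover piece of $[0,1]$. On this event:

- If an interior window $I_i$ has its left endpoint in $C_j$, then $I_i$ and $B_j$ differ only by subintervals of $C_j,C_{j+\ell-1},C_{j+\ell},C_{j+\ell+1}$.
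- Each $j$ arises in this way for at most $(1+o(1))n/J$ indices $i$, with equality for all but $O(\ell)$ values of $j$.

Conditioning on the cell count and applying DKW gives $\mathbb E\sup_{I\subset C_j}\mathbb G(I)^2\le Ch/\ell$, and likewise for $\mathbb F$. Put
$$\xi_j=\frac{\mathbb F(B_j)}{\sqrt h},\qquad\zeta_j=\frac{\mathbb G(B_j)}{\sqrt{G(B_j)}},\qquad w_j=\sqrt{\frac h{G(B_j)}}.$$
Replacing $\mathbb F(I_i)/\sqrt h$ by $\xi_j$ and $\mathbb G(I_i)/\sqrt{G(I_i)}$ by $\zeta_j$ causes an error $O_p(\ell^{-1/2})$ in root mean square over interior $i$. As $\mathbb E\xi_j^2,\mathbb E\zeta_j^2\le1$, the Cauchy-Schwarz inequality turns (3) into
$$\frac1{n\tau}\sum_{i=1}^n\delta_i=\frac1J\sum_jw_j\xi_j\zeta_j+o_p(1). \tag{4}$$
The same comparison gives $n^{-1}\sum_{\text{interior}}\delta_i^2=O_p(1/(sh))$.

*Step 3: the bound.* We have $J^{-1}\sum w_j\to A$. The binomial moments give $\mathbb E\zeta_j^2=1-O(h)$ and $\mathbb E\zeta_j^4\le C$. If $B_j$ and $B_{j'}$ are disjoint with $G$-measures $p$ and $p'$, then
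$$\mathrm{Cov}(\zeta_j^2,\zeta_{j'}^2)\le\frac{p+p'+pp'}s+2pp'=O(h).$$
Only a fraction $O(h)$ of the pairs overlap. Hence $J^{-1}\sum w_j\zeta_j^2\to A$ in probability, and the same holds for $\xi_j$. Since $2|\xi_j\zeta_j|\le\xi_j^2+\zeta_j^2$, the absolute value of (4) is at most $A+o_p(1)$ under every coupling.

*Step 4: extremal couplings.* We use common or antithetic quantiles (Whitt 1976) within each cell. Take independent uniform variables $U_j$. Let the $X$-count of $C_j$ be the $U_j$-quantile of $\mathrm{Poisson}(nF(C_j))$. Let its $Y$-count be the $U_j$-quantile of $\mathrm{Poisson}(sG(C_j))$ for the plus sign, and the $(1-U_j)$-quantile for the minus sign.

Place these points independently according to the conditional distributions on $C_j$, and add independent Poisson points outside the cells. This produces Poisson processes with intensities $nF$ and $sG$. List each in random order, and truncate it or extend it by fresh draws to length $n$ or $s$. Both samples then have the required i.i.d. laws.

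This last adjustment changes $\xi_j$ and $\zeta_j$ by $O(n^{-1/2}+s^{-1/2}+h)$ in mean square. The Poisson means diverge, so the two standardized counts of $C_j$ approach $\Phi^{-1}(U_j)$ and $\pm\Phi^{-1}(U_j)$ in $L^2$, uniformly in $j$. The approximation errors are centered and independent across cells. They enter $\xi_j$ and $\zeta_j$ with weights $\ell^{-1/2}(1+O(h))$.

Hence $\max_j\mathbb E(\zeta_j\mp\xi_j)^2\to0$, and (4) tends to $\pm A$ by Step 3. Part (b) follows from the minus sign, (1), and $-\log(1+\delta)\ge-\delta$.

*Step 5: the remainder.* Suppose $s/n\to\infty$, so that $sh/(\ell\log n)\to\infty$. By Bernstein's inequality, $|G_s-G|=o_p(h/\ell)$ uniformly over the cells and the leftover piece. Each window meets $O(\ell)$ cells, at most two of them partially, so $\max_i|\delta_i|=o_p(1)$.

For $|\delta|\le1/2$ we have $|\log(1+\delta)-\delta|\le\delta^2\le|\delta|$. By Steps 1 and 2, linearizing (1) therefore costs $o_p(\tau)+O_p(1/(sh))$. This is $o_p(\tau)$ because $1/(sh)=\tau\sqrt{n/s}$. Part (a) follows from Steps 3 and 4. $\square$

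**Corollary 7** Let Assumptions 1 and 2 hold and $m/\log n\to\infty$.

(a) Let $f\ne g$ and $m=o(n^{1/2})$. Then $D^s_{mn}$ satisfies the CLT of Lemma 3(b) under every sequence of couplings if and only if $sm^2/n^2\to\infty$.

(b) Let $f=g$ and $m=o(n^{1/3})$. Then $D^s_{mn}$ satisfies the CLT of Lemma 3(c) under every sequence of couplings if and only if $sm/n^2\to\infty$.

*Proof.* Let $b_n=\sqrt n$ in (a) and $b_n=\sqrt{mn}$ in (b). The stated condition is $b_n\tau\to0$, and it implies $s/n\to\infty$. Theorem 6(a) gives sufficiency.

Otherwise, $b_n\tau\ge c$ along a subsequence, on which we may assume that $sh$ either diverges or is bounded. If it diverges, Theorem 6(b) gives $b_n(D^s_{mn}-D_{mn})\ge cA/2$ with probability tending to one. The two estimators then cannot have the same limit law. If $sh$ is bounded, take independent samples. By Jensen's inequality, $\mathbb P(D^s_{mn}=\infty)\ge(1-\mathbb EG(I_1))^s\ge(1-Ch)^s$, which stays away from zero. $\square$

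Theorem 6 also describes the critical budget. In case (b), if $sm/n^2\to\lambda\in(0,\infty)$, the one-sided test with nominal level $\alpha$ has worst-case limiting size $1-\Phi\big(z_{1-\alpha}-\sqrt{3/(2\lambda)}\big)$.

## 5 THE BUDGET FOR ARBITRARY TESTS

We now show that changing the statistic cannot remove the effect of the coupling. For $k>0$, which will be a number of bins, define
$$\nu=\frac nk,\qquad\theta=\log\Big(1+\sqrt{\frac{\log n}\nu}\Big),\qquad\sigma=\frac{\sqrt{\log n}}\theta,\qquad\Lambda=\frac{\log n}\theta,\qquad\kappa(k)=\frac1\sigma\sqrt{\frac ks}.$$
Elementary bounds on the logarithm give
$$\nu\le\sigma^2\le C\max(\nu,\log n). \tag{5}$$
In particular, $\kappa(n/m)\asymp\tau$ when $m\ge\log n$.

### 5.1 A Coupling That Hides Equality

The next lemma constructs a law of three variables with prescribed pairwise marginals, a type of problem that goes back to Vorob'ev (1962). A bar over a family of laws denotes its average over $t\in[0,1]$.

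**Lemma 8** There is an absolute constant $K$ with the following property. Let $Q_t$ be the law of $M$ independent signs with mean $at$, where $0<a\le1/2$, and set $b=a^2M$. Let $P_t$ be positive laws on a finite set, continuous in $t$, with $|\log(P_t(x)/P_u(x))|\le W(x)$ for all $t,u\in[0,1]$. If
$$\mathbb E_{\bar P}\exp\big(K(1+b)W^2\big)\le2,$$
then there are couplings $\Pi_t$ of $P_t$ and $Q_t$ such that $\int_0^1\Pi_t\,dt=\bar P\otimes\bar Q$.

*Proof.* Take $\varepsilon=1/300$ and $K=24/\varepsilon^2$. Let $Z_t(y)=(\sum y_i-Mat)/\sqrt M$. Hoeffding's inequality gives $Q_t(|Z_t|>z)\le2e^{-z^2/2}$. The natural parameter of a sign is $\operatorname{artanh}(at)$, and the KL divergence between two signs is at most $\frac43a^2(u-t)^2$. Hence
$$\log\frac{Q_u}{Q_t}\le\tfrac43\sqrt b\,|u-t||Z_u|+\tfrac43b(u-t)^2\le\tfrac12Z_u^2+3b(u-t)^2. \tag{6}$$

Fix $x$, and write $W=W(x)$ and $p(t)=P_t(x)/\bar P(x)$. This is a density on $[0,1]$ with values in $[e^{-W},e^W]$. Put
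$$\lambda=1-e^{-W-\varepsilon},\qquad\phi(t)=\frac1\lambda\int_0^t(p(u)-1+\lambda)\,du.$$
Then $\phi$ is an increasing bijection of $[0,1]$, and $|\phi(t)-t|\le(1-e^{-W})/\lambda\le2W/\varepsilon$.

Let $Q^x_t$ be $Q_t$ conditioned on $Z_t^2\le2W+4$. This event has probability at least $\max(1/2,\lambda)$. Therefore
$$\Gamma^x_t=Q_t-\lambda Q_t^x+(p(t)-1+\lambda)\,Q^x_{\phi(t)}$$
is a nonnegative measure of mass $p(t)$. A change of variables shows that $\int\Gamma^x_t\,dt=\bar Q$. By (6) and $p(t)-1+\lambda\le e^W(2W+\varepsilon)$,
$$1-2W-2\varepsilon\le\frac{\Gamma^x_t}{Q_t}\le1+2e^2(2W+\varepsilon)\exp\big(2W+12bW^2/\varepsilon^2\big).$$

Let $\Gamma_t=\sum_x\bar P(x)\Gamma_t^x$. It has mass one, and $\int\Gamma_t\,dt=\bar Q$. The hypothesis gives $\mathbb E_{\bar P}W^2\le1/K$. Using $4W\le1+4W^2$, it also gives $\mathbb E_{\bar P}\exp(4W+24bW^2/\varepsilon^2)\le2e$. By Cauchy-Schwarz,
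$$\Gamma_t\le(1+70\varepsilon)Q_t\le\tfrac54Q_t.$$
The set $\mathcal T=\{W\le1/8\}$ has $\bar P(\mathcal T)\ge1/2$, and $\Gamma^x_t\ge Q_t/2$ for $x\in\mathcal T$. Consequently,
$$\Pi_t(x,\cdot)=\bar P(x)\Big[\Gamma_t^x+\frac{\mathbf 1\{x\in\mathcal T\}}{\bar P(\mathcal T)}(Q_t-\Gamma_t)\Big]$$
is nonnegative. Summing over $y$ gives $P_t(x)$, summing over $x$ gives $Q_t$, and integrating over $t$ gives $\bar P(x)\bar Q$. $\square$

Divide $[0,1]$ into $k$ equal bins. For $t\in[-1,1]^k$, let $f_t(x)=1+at_j\sin(2\pi kx)$ on the $j$th bin. Two densities in this family satisfy
$$D(f_t\|f_{t'})\ge\frac18\|f_t-f_{t'}\|_2^2=\frac{a^2}{16k}\sum_j(t_j-t'_j)^2\qquad(a\le1/2). \tag{7}$$

**Proposition 9** There is an absolute $c_0>0$ with the following property. Let $n\le s\le n^3$, $12k\log n\le s$, $0<a\le1/2$, and $a^2\le c_0\kappa(k)$. Let $t,t'$ be independent and uniform on $[0,1]^k$. Two samples from $f_t$ can be coupled, for each $t$, so that the following data distributions are within $O(1/n)$ in total variation:

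(i) the coupled samples with $f=g=f_t$, averaged over $t$;

(ii) independent samples with $f=f_t$ and $g=f_{t'}$, averaged over $t,t'$.

*Proof.* Take $M=\lceil2s/k\rceil$ and $b=a^2M$. By (5), $\sigma^2\le Cs/k$. The condition on $a$ therefore gives
$$(1+b)a^2\sigma^2\le Cc_0. \tag{8}$$
For small $c_0$, this implies $a\nu\le a\sigma^2\le\sigma$.

Consider one bin, with scalar parameter $t$. A point in it can be generated by drawing a sign with mean $at$ and then drawing from the density proportional to $1\pm\sin(2\pi kx)$. For a Poisson process of intensity $2nf_t$, the two sign counts $x_\pm$ are independent $\mathrm{Poisson}(\nu(1\pm at))$ variables.

For $|u|\le\theta$, the logarithm of the moment generating function of either centered count is at most
$$2\nu\,u^2\,\frac{e^\theta-1-\theta}{\theta^2}\le\nu\,u^2\,\frac{(e^\theta-1)^2}{\theta^2}=u^2\sigma^2.$$
Let $V=\max_\pm|x_\pm-\nu|$. Since $\Lambda=\theta\sigma^2$, Chernoff's bound with $u=z/(10\sigma^2)$ yields
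$$\mathbb P(V>\sigma+z)\le4e^{-z^2/(20\sigma^2)},\qquad0\le z\le10\Lambda.$$
Let $P_t$ be the law of $(x_+,x_-)$ conditioned on $V\le\sigma+10\Lambda$. The excluded event has probability at most $4n^{-5}$. Under $P_t$, the variable $V/\sigma$ is sub-Gaussian with an absolute constant.

The derivative of the Poisson log likelihood satisfies
$$\Big|\frac{ax_+}{1+at}-\frac{ax_-}{1-at}\Big|\le3aV+3a^2\nu.$$
Allowing for the conditioning, we may take $W=3a(V+\sigma)+8n^{-5}$. By (8) and $b\le3n^3$, Lemma 8 applies when $c_0$ is small and $n$ is large.

Now draw the counts and $M$ signs in bin $j$ from $\Pi_{t_j}$, independently across bins, and form the samples as follows.

- For the $X$'s, undo the conditioning: with the excluded probability, replace a bin's counts by a draw conditioned on the excluded event. Generate the points, order them randomly, and keep the first $n$. Add fresh draws from $f_t$ if there are too few.
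- For the $Y$'s, assign $s$ indices independently and uniformly to the bins. Generate the points from each bin's successive signs, drawing fresh signs if these run out.

Given $t$, each sample is exactly i.i.d. from $f_t$. The probability of any replacement or shortage is at most $4kn^{-5}+e^{-cn}+ke^{-s/(3k)}=O(1/n)$. Apart from these events, the data come from the counts and signs by a randomization that does not involve $t$.

The same procedure, started from $P_{t_j}\otimes Q_{t'_j}$ and using $t'$ for the fresh signs, produces the samples in (ii). After averaging, the inputs in both cases are i.i.d. across bins with law $\bar P\otimes\bar Q$. $\square$

By (7), the divergence in (ii) exceeds $a^2/100$ with probability tending to one as $k\to\infty$. Take $k\asymp n/m$, where $\log n\ll m\ll n$ and $n\le s\le n^3$. Then some discrepancies of wavelength $m/n$ and divergence of order $\tau$ are invisible to every test that is valid under all couplings. They are much larger than the scale $(mn)^{-1/2}$ of the null CLT precisely when $s\ll n^2/m$. The Lipschitz constants of these densities may grow with $n$, so we next fix a smoothness class.

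### 5.2 The Exact Budget over Hölder Classes

Fix $0<\beta\le1$ and $L>0$. Let $\mathcal H$ be the set of densities on $[0,1]$ with $1/2\le f\le2$ and $|f(x)-f(y)|\le L|x-y|^\beta$. Define $r(n,s)$ as the infimum of those $r$ for which some possibly randomized test, under every coupling and for all $f,g\in\mathcal H$,

- rejects with probability at most $0.05$ when $f=g$, and
- rejects with probability at least $0.95$ when $D(f\|g)\ge r$.

Let $k_\circ=n^{2/(4\beta+1)}$. When $G$ is known, the corresponding rate is $k_\circ^{-2\beta}=n^{-4\beta/(4\beta+1)}$ (Ingster 1987). Below, constants depend only on $\beta$ and $L$, and $O_p$ bounds are uniform over $\mathcal H$ and all couplings.

For $k$ equal bins, let $p,q$ be the vectors of bin probabilities under $f,g$, and let $\hat p,\hat q$ be the empirical frequencies. Write $u=\hat p-p$ and $v=\hat q-q$. The coupling acts through $\langle u,v\rangle$. When bins hold few real observations, we reduce this term by reweighting bins with unusually large counts.

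**Lemma 10** Let $n\le s\le n^3$, $k\le2k_\circ$, and $k\log n\le s$. There is a vector $\tilde p$, computed from the $X$'s and auxiliary randomness, such that
$$k\langle\tilde p-p,v\rangle=O_p(\kappa(k)),\qquad k\langle\tilde p-\hat p,q\rangle=O_p(k^{-2\beta}).$$

*Proof.* Choose $c_1>0$ so small that $\nu<c_1\log n$ implies $\theta\ge8$ and $\nu/\Lambda=\theta/(e^\theta-1)^2\le\beta/6$. If $\nu\ge c_1\log n$, take $\tilde p=\hat p$. Then $k\|u\|_2\|v\|_2=O_p(k/\sqrt{ns})=O_p(\kappa(k))$ by (5).

Suppose now that $\nu<c_1\log n$. Bernstein's inequality gives $k\|v\|_\infty=O_p(\sqrt{k\log n/s})=O_p(\Lambda\kappa(k))$. For the first claim it thus suffices that $\|\tilde p-p\|_1=O_p(1/\Lambda)$. Set $N=\lfloor\beta\Lambda/3\rfloor$. If $N<2$, then $\Lambda$ is bounded and $\tilde p=\hat p$ works again.

In the remaining case, $\nu\le N\le\log n$ and $\theta\le(\beta/6)\log n$. Hence $n/(c_1\log n)<k\le n^{1+\beta/3}$. Since $k\le2k_\circ$, for large $n$ this case occurs only if $\beta\le1/4$. In particular, $k\le n^{13/12}$.

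From the first half of the $X$'s, a clipped histogram with bandwidth of order $(\log n/n)^{1/(2\beta+1)}$ gives $p_j^0\in[1/(2k),2/k]$ with
$$\max_j|p_j/p_j^0-1|=O_p(\eta),\qquad\eta=(\log n/n)^{\beta/(2\beta+1)}.$$
Condition on a first half for which this error is $O(\eta)$. From the second half, take a $\mathrm{Poisson}(n/4)$ number of observations, ignoring the exponentially unlikely shortage. Their bin counts $x_j$ are independent $\mathrm{Poisson}(np_j/4)$ variables. Put $\mu_j=np^0_j/4$ and $\pi(\mu)=e^{-\mu}\mu^N/N!$, and define
$$w_j=p_j^0\Big[1+\frac{\mathbf 1\{x_j=N\}/\pi(\mu_j)-1}{N-\mu_j}\Big].$$
Here $\nu/8\le\mu_j\le N/2$ and $N/\mu_j\le8\Lambda/\nu\le e^{2\theta}$. Therefore
$$\pi(\mu_j)\ge e^{-N}(\mu_j/N)^N\ge e^{-3\theta N}\ge n^{-\beta}.$$
For $z=O(\eta)$, we have $\pi(\mu_j(1+z))/\pi(\mu_j)=1+(N-\mu_j)z+O(N^2\eta^2)$. It follows that
$$|\mathbb Ew_j-p_j|\le\frac{CN\eta^2}k,\qquad\mathbb E|w_j-p_j|\le\frac C{kN},\qquad\mathrm{Var}\,w_j\le\frac{Cn^\beta}{k^2}. \tag{9}$$

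Group consecutive bins into blocks of length comparable to $n^{-0.9}$. Let $H$ be the projection that averages a vector within each block, and set $\tilde p=w+H(\hat p-w)$. Then
$$\|\tilde p-p\|_1\le2\|w-p\|_1+\|Hu\|_1=O_p(1/N+n^{-0.05})=O_p(1/\Lambda).$$
For the second claim, $k\langle\tilde p-\hat p,q\rangle=\langle w-p-u,\ k(q-Hq)\rangle$, and $\|k(q-Hq)\|_\infty\le Cn^{-0.9\beta}$. By (9) and the conditional independence of the $w_j$, this inner product is
$$O_p\Big(n^{-0.9\beta}\big[N\eta^2+n^{\beta/2}k^{-1/2}+n^{-1/2}\big]\Big).$$
As $\beta\le1/4$, we have $N\eta^2\le n^{-4\beta/3}\log^2n$. The first term is then $O(n^{-13\beta/6})=O(k^{-2\beta})$. The other two are $O(n^{-1/2})$, and $n^{-1/2}\le k_\circ^{-2\beta}\le Ck^{-2\beta}$. $\square$

The function $\kappa(k)/\sqrt k$ increases and $\kappa(k)/k$ decreases. Hence $k^{2\beta}\kappa(k)=1$ has a unique root $k_*$.

**Theorem 11** For all sufficiently large $n$ and all $s\ge n$,
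$$r(n,s)\asymp n^{-4\beta/(4\beta+1)}+k_*^{-2\beta}.$$
The lower bound holds even if power is required only for independent samples.

*Proof.* At $s=n^3$ we have $k_*\ge k_\circ$. Since $r(n,s)$ is nonincreasing in $s$, the case $s>n^3$ follows from the upper bound at $s=n^3$ and the first lower bound below, which holds for all $s$. So assume $s\le n^3$. From $k_*^{4\beta+1}=s\sigma^2$ and (5),
$$n^{1/(2\beta+1)}\le k_*\le Cs^{1/(2\beta+1)}.$$
In particular, $k_*\to\infty$ and $k_*\log n=o(s)$.

*Lower bounds.* Take $a=c_2k^{-\beta}$ with $c_2$ small. Every $f_t$ belongs to $\mathcal H$, because $|f_t(x)-f_t(y)|\le2\pi ak^\beta|x-y|^\beta$.

First we use Ingster's argument. Let $k=\lceil k_\circ\rceil$, $g=1$, and $f=f_t$ with $t$ uniform on $\{-1,1\}^k$, and take independent samples. The chi-square divergence of this mixture from the case $f=g=1$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{a^2}{2k}\sum_jt_jt_j'\Big)^n\le\exp\Big(\frac{n^2a^4}{8k}\Big)\le e^{c_2^4/8}.$$
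By (7), $r(n,s)\ge ck_\circ^{-2\beta}$.

Next let $k=\lceil k_*\rceil$, so that $a^2\le c_2^2\kappa(k)$ and Proposition 9 applies. A valid test rejects with probability at most $0.05+O(1/n)$ under mixture (ii). In that mixture, $D(f\|g)\ge a^2/100$ with probability tending to one. Hence $r(n,s)\ge ck_*^{-2\beta}$.

*Upper bound.* Let $k=\lceil\min(k_\circ,k_*)\rceil$, so that $\sqrt k/n+\kappa(k)\le Ck^{-2\beta}$. Use the statistic
$$T=k\|\hat p-\hat q\|_2^2-\frac kn-2k\langle\tilde p-\hat p,\hat q\rangle.$$
With $d=p-q$ and $\Delta=k\|d\|_2^2$, expansion gives
$$T=\Delta+2k\langle d,u-v\rangle+\Big(k\|u\|_2^2-\frac kn\Big)+k\|v\|_2^2-2k\langle\tilde p-p,v\rangle-2k\langle\tilde p-\hat p,q\rangle.$$
All bin probabilities are at most $2/k$. The variances of $\langle d,u\rangle$ and $\langle d,v\rangle$ show that the second term is $O_p(\sqrt{\Delta/n})$.

Expand $\|u\|_2^2$ over pairs of observations. Its diagonal part is $(1+O(1/k))/n$, and its off-diagonal part is centered with variance $O(1/(kn^2))$. So the third term is $O_p(\sqrt k/n)$. The fourth is $O_p(k/s)=O_p(\kappa(k))$ by (5). Lemma 10 bounds the last two terms. Thus
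$$T=\Delta+O_p\big(k^{-2\beta}+\sqrt{\Delta/n}\big).$$
Under the null, $\Delta=0$. In general,
$$D(f\|g)\le2\|f-g\|_2^2\le2\Delta+8L^2k^{-2\beta}.$$
Since $1/n\le Ck^{-2\beta}$, rejecting when $T>Ck^{-2\beta}$ for a large $C$ meets both error requirements with $r$ a constant multiple of $k^{-2\beta}$. $\square$

**Corollary 12** The known-$G$ rate $r(n,s)=O(n^{-4\beta/(4\beta+1)})$ is attained if and only if $s$ is at least of order
$$\begin{cases}n^{(4\beta+3)/(4\beta+1)},&1/4<\beta\le1,\\[2pt] n^2(\log\log n)^2/\log n,&\beta=1/4,\\[2pt] n^2\log n,&0<\beta<1/4.\end{cases}$$

*Proof.* For $s\ge n$, Theorem 11 makes the rate equivalent to $k_*\ge ck_\circ$. By the monotonicity properties of $\kappa$, this is equivalent to $k_\circ^{2\beta}\kappa(k_\circ)=O(1)$. That condition reads $s\ge cn^2\theta^2/\log n$, with $\theta$ evaluated at $k_\circ$. In the three cases, $\theta$ has order $\sqrt{k_\circ\log n/n}$, $\log\log n$, and $\log n$, respectively. Sizes $s<n$ are excluded by $r(n,s)\ge r(n,n)$. $\square$

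For Lipschitz densities, validity under every coupling thus costs order $n^{7/5}$ runs, whereas order $n$ runs suffice under independence. The necessity statements in Sections 4 and 5 concern the worst coupling, and a particular common random number scheme may need fewer runs. The necessity statement in Theorem 5 applies to every coupling, including independence.
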